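# A Conditional Lower Bound on the Parallel Time for Finding Quasioptimal Solutions in Piecewise Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each iteration of the simplex-active-set algorithm of Rockafellar and Sun moves from a feasible point to a quasioptimal solution of no greater cost by solving a succession of linear systems. We prove that, unless PSPACE = EXP, no deterministic method makes this move in polylogarithmic parallel time, whichever quasioptimal solution it chooses. This holds for $n$ variables with one piece each, polynomially bounded data and a tolerance of $1/n$. For polynomially many processors, a nearly polynomial lower bound follows if repeated modular squaring is inherently sequential, in a sense made precise below. The reduction from general circuits has quasipolynomial size, so P-completeness is not claimed.

**Key words:** Active Set Methods, Lower Bounds, Parallel Computation, Piecewise Quadratic Programming, Quasioptimal Solutions.

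**Abbreviated title:** Lower bound for quasioptimal solutions

## 1. Introduction

Rockafellar and Sun [15] proposed a finite algorithm for the problem

$$\text{(PQP)}\quad\begin{cases}\text{minimize} & F(x)=\sum_{j=1}^n f_j(x_j)\\ \text{subject to} & Ax=b,\quad c^-\le x\le c^+.\end{cases}$$

Here $A$ is $m\times n$, and each convex function $f_j$ is quadratic or linear between consecutive *breakpoints*. Finite bounds count as breakpoints. A feasible point is *quasioptimal* if it cannot be improved while those of its coordinates that lie at breakpoints are held fixed.

Their algorithm alternates a simplex descent step with a move to a quasioptimal solution of no greater cost. This move is Step 1 of their Algorithm (2.2), and we keep that name. They carry it out by Newton steps, each stopped at the first breakpoint. As many as $n-m$ linear systems may be needed, each determined by the previous one, and their experiments identify this succession as a major expense [15, Section 5.3].

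One might hope to manage with very few rounds of linear algebra by fixing many variables at once. Step 1 may return any of possibly exponentially many points, and it need not come near the optimum. Such freedom can be decisive. For example, the greedy maximal independent set of a graph is P-complete to compute [7], yet some maximal independent set can be found in polylogarithmic parallel time [9]. We show that the freedom in Step 1 does not have this effect.

1. Step 1 can be performed in polylogarithmic space if and only if every problem in P can be solved in polylogarithmic space. A deterministic implementation in polylogarithmic parallel time would therefore imply PSPACE = EXP.
2. Suppose Step 1 can be performed in parallel time $n^{o(1/\log\log n)}$ with polynomially many processors. Then $N$ successive squarings modulo a number of $(\log N)^{O(1)}$ bits can be performed in parallel time $N^{o(1)}$ with $N^{O(\log\log N)}$ processors.

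The earlier lower bounds known to us concern optimal or nearly optimal solutions. Linear programming is P-hard to solve [5] and to approximate [16]. The closest work is that of Kalai, Raz and Regev [8], who use quasipolynomial reductions to prove hardness of approximation even over a fixed polytope. Nemirovski [13] bounds parallel convex minimization in an oracle model. None of these results applies to Step 1, which may stop after an arbitrarily small improvement, with multipliers of the wrong sign.

The idea is as follows. Take a reversible computation, and imagine one variable for each pair consisting of a time and a memory state. Require consecutive states to have nearly equal values. The variables then form disjoint chains, with a little play in each link. Anchor the accepting ends and pull on the initial state. Its chain moves far exactly when it is not anchored. Fixing links at their bounds cannot stop a free chain, which can still move rigidly.

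This picture needs exponentially many variables. We compress it by representing states as nearly orthogonal vectors, like the fingerprints of [4]. The vectors come from multilinear extensions, processed one variable at a time as in [12] and [6]. After compression, fixing enough irrelevant links could jam a free chain. The main step is a list-decoding estimate showing that, near the starting point, too few links are at their bounds to do so.

Section 2 states the theorem, Section 3 builds the instances, Section 4 locates their quasioptimal solutions, and Section 5 derives the lower bounds.

## 2. Framework of the Lower Bound

We allow a tolerance, so that the result does not depend on exact arithmetic.

**Definition (2.1).** Let $\bar x$ be feasible and let $\epsilon\ge0$. A feasible $x$ is an *$\epsilon$-outcome from $\bar x$* if

(i) $F(x)\le F(\bar x)+\epsilon$, and

(ii) $F(\hat x)\ge F(x)-\epsilon$ for every feasible $\hat x$ such that $\hat x_j=x_j$ whenever $x_j$ is within $\epsilon$ of a breakpoint of $f_j$.

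The $0$-outcomes are exactly the permitted results of Step 1. Each of them is an $\epsilon$-outcome for every $\epsilon$.

Call an instance *simple* if it has the following properties:

- Every $f_j$ has one piece, and $F$ is strictly convex on the feasible set.
- The origin is feasible and has no coordinate at a breakpoint.
- All finite data are fractions whose numerators and denominators are at most $n$ in absolute value.

**Definition (2.2).** A *routine* has $2^d$ words $z_\gamma\in\{0,1\}^\omega$, with addresses $\gamma\in\{0,1\}^d$ and given initial values. It executes a list of $s$ instructions of the form

$$z_\gamma\leftarrow z_\gamma\oplus\varphi(z_\alpha,z_\beta),\qquad \gamma\notin\{\alpha,\beta\}.$$

Each instruction has its own addresses and its own function $\varphi$, whose values are listed explicitly. We require $d\ge1$, $2^d\le s$ and $2^\omega\le s$, which can be arranged by padding. The routine *accepts* if the word with address $0$ is nonzero at the end.

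**Theorem (2.3).** *There is an absolute constant $C$ with the following property. From any routine one can compute a positive integer $h$ and a simple instance with $n$ variables, where $s\le n\le s^{Cd}$, using work space $O(\log n)$. Its objective is $F=\frac12Q-\lambda$, with $Q$ a diagonal quadratic form and $\lambda$ linear. Every $(1/n)$-outcome $x$ from the origin satisfies*

$$Q(x)\le\frac1{200h}\quad\text{if the routine accepts},\qquad Q(x)>\frac1{50h}\quad\text{otherwise}.$$

Thus the length of the move made in Step 1 already reveals the result of the routine.

## 3. Construction

Put

$$h=(4d+1)s+d,\qquad K=3200h^2,$$

and let $q$ be the least power of two with $q\ge50K^3$. Let $\mathbb F$ be the field with $q$ elements. Identify words with the elements of an additive subgroup of $\mathbb F$, and extend each $\varphi$ by zero to $\mathbb F^2$.

### 3.1 Encoding of a Routine

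Let $\Sigma=\mathbb F^{2d+1}$. Name its components $g,g_1,\dots,g_d,g'_1,\dots,g'_d$, and write $g_0=g'_0=g$. We use the following terms.

- A *table* is a map $Z:\mathbb F^d\to\Sigma$ whose components are polynomials of degree at most one in each variable.
- A *line in direction $i$* is a map $\ell:\mathbb F\to\mathbb F^d$ such that the $i$th coordinate of $\ell(\tau)$ is $\tau$ and the others are constant. The $q^{d-1}$ lines in one direction partition $\mathbb F^d$.
- A *view* is a map $v(\tau)=\sigma+\tau\sigma'$ with $\sigma,\sigma'\in\Sigma$. The set of views is $V$. Note that $Z\circ\ell\in V$, and that two distinct views agree for at most one $\tau$.
- A *sweep* consists of a direction and a permutation $\pi_\ell$ of $V$ for each line in that direction. It *carries* $Z$ to $Z'$ if $Z'\circ\ell=\pi_\ell(Z\circ\ell)$ for all these lines.

**Proposition (3.1.1).** *There are tables $Z_0,\dots,Z_h$ and $h$ sweeps, the $t$th carrying $Z_{t-1}$ to $Z_t$, such that the component $g_d$ of $Z_h$ is constant and equal to the final value of $z_0$. The table $Z_0$ and all the sweeps can be evaluated in space $O(d\log q)$.*

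**Proof.** For an address $\gamma$ and memory contents $z$, define

$$\chi_\gamma(\xi)=\prod_{i:\gamma_i=1}\xi_i\prod_{i:\gamma_i=0}(1+\xi_i),\qquad \tilde z=\sum_\gamma z_\gamma\chi_\gamma .$$

On addresses, $\chi_\gamma$ is the indicator of $\gamma$, so $\tilde z(\gamma)=z_\gamma$. For a polynomial $p$ write

$$p^{\alpha,i}(\xi)=p(\alpha_1,\dots,\alpha_i,\xi_{i+1},\dots,\xi_d).$$

At the start and after each instruction, the table will have $g=\tilde z$ and all other components zero. This defines $Z_0$. An instruction is simulated in three stages.

*Stage 1 (reading).* For $i=1,\dots,d$, make a sweep in direction $i$. Its permutation evaluates the component $g_{i-1}$ of a view at $\tau=\alpha_i$ and adds this constant to the component $g_i$. This is an involution of $V$, since the characteristic is two. By induction these sweeps give $g_i=\tilde z^{\alpha,i}$. Make $d$ similar sweeps to obtain $g'_i=\tilde z^{\beta,i}$. In particular, $g_d\equiv z_\alpha$ and $g'_d\equiv z_\beta$.

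*Stage 2 (writing).* Make one sweep in direction $1$. Given a line $\ell$ and a view, put $\eta=\varphi(g_d(0),g'_d(0))$. Add

$$\eta\,\chi_\gamma\circ\ell,\qquad \eta\,\chi_\gamma^{\alpha,i}\circ\ell,\qquad \eta\,\chi_\gamma^{\beta,i}\circ\ell$$

to the components $g$, $g_i$ and $g'_i$, respectively, for $i=1,\dots,d$. The added functions are affine in $\tau$. Since $\chi_\gamma(\alpha)=\chi_\gamma(\beta)=0$, the components $g_d$ and $g'_d$ do not change, so this map is also an involution. The relations $g=\tilde z$, $g_i=\tilde z^{\alpha,i}$ and $g'_i=\tilde z^{\beta,i}$ now hold for the updated memory.

*Stage 3 (erasing).* Repeat the $2d$ sweeps of Stage 1 in reverse order. This returns all components other than $g$ to zero.

After the last instruction, make $d$ reading sweeps for the address $0$. The total is $h$ sweeps.

Each sweep depends on at most one instruction and involves $O(d)$ field elements. A value of $Z_0$ is a running sum over the initial memory. An irreducible polynomial defining $\mathbb F$ can be found by exhaustive search in space $O(\log q)$. The space bound follows. (Q.E.D.)

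Let $L_t$ be the set of lines of the $t$th sweep, and let $\pi_{t\ell}$ be its permutations. The tables $Z_1,\dots,Z_h$ will be used only in the analysis.

### 3.2 The Quadratic Program

For real vectors $u,w$ indexed by $\mathbb F^d\times\Sigma$, put

$$\langle u,w\rangle=q^{-d}\sum_{\xi,\sigma}u(\xi,\sigma)w(\xi,\sigma),\qquad \|u\|^2=\langle u,u\rangle,\qquad u[\ell,v]=\frac1q\sum_{\tau\in\mathbb F}u(\ell(\tau),v(\tau)).$$

For a real vector $r$ indexed by $L_t\times V$, put

$$\|r\|^2=q^{1-d}\sum_{\ell,v}r(\ell,v)^2 .$$

Let $\psi_t$ be the indicator of the graph $\{(\xi,Z_t(\xi))\}$, so that $\|\psi_t\|=1$. Let $G$ be the projection that keeps the coordinates $(\xi,\sigma)$ for which the component $g_d$ of $\sigma$ is nonzero, and sets the others to zero. By Proposition (3.1.1),

$$G\psi_h=\psi_h\ \text{ if the routine accepts},\qquad G\psi_h=0\ \text{ otherwise}.\tag{1}$$

The vector $x$ consists of five blocks for each $t=1,\dots,h$. The blocks $u_t,w_t,e_t$ are indexed by $\mathbb F^d\times\Sigma$, and the blocks $y_t,r_t$ by $L_t\times V$. The equations $Ax=0$ are

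$$r_t(\ell,v)=u_t[\ell,v]-w_t[\ell,\pi_{t\ell}v]-y_t(\ell,v),\tag{2}$$

$$e_t=w_t-u_{t+1}\quad(t<h),\qquad e_h=Gw_h .\tag{3}$$

The only bounds, and hence the only finite breakpoints, are given by

$$-1/K\le y_t(\ell,v)\le1/K.\tag{4}$$

The objective is $F=\frac12Q-\lambda$, where

$$Q(x)=\sum_{t=1}^h\big(\|u_t\|^2+\|w_t\|^2\big)+K\sum_{t=1}^h\big(\|r_t\|^2+\|e_t\|^2\big),\qquad \lambda(x)=\langle\psi_0,u_1\rangle .$$

The number of variables is

$$n=h\,(3q^{3d+1}+2q^{5d+1}).$$

Since $h$ and $q$ are polynomially bounded in $s$, we have $s\le n\le s^{Cd}$. Also $n\ge2K$ and $n\ge q^d$.

If $Ax=0$ and $Q(x)=0$, then $x=0$ by (2). Hence $F$ is strictly convex on the feasible set, and the instance is simple. Every index has $O(\log n)$ bits, so by Proposition (3.1.1) the instance can be written in space $O(\log n)$.

Eliminating $r$ and $e$ leaves a strictly convex quadratic program with bounds only. Either requirement of Step 1 is therefore easy by itself. The origin has no greater cost, and fixing all the $y$ variables at their upper bounds gives a quasioptimal solution after one linear system.

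## 4. Location of the Outcomes

If the routine accepts, feasibility alone keeps every point of low cost near the origin.

**Proposition (4.1).** *Suppose the routine accepts. If $x$ is feasible and $F(x)\le1/K$, then $Q(x)\le1/(200h)$.*

**Proof.** Take $v=Z_{t-1}\circ\ell$ in (2), so that $\pi_{t\ell}v=Z_t\circ\ell$, and average over $\ell\in L_t$. By (4) and the Cauchy–Schwarz inequality,

$$\langle\psi_{t-1},u_t\rangle-\langle\psi_t,w_t\rangle\le1/K+\|r_t\|.$$

By (3) and (1),

$$\langle\psi_t,w_t\rangle-\langle\psi_t,u_{t+1}\rangle\le\|e_t\|\quad(t<h),\qquad \langle\psi_h,w_h\rangle\le\|e_h\|.$$

Add these inequalities, and apply $a\le Ka^2/4+1/K$ to each of the $2h$ norms. This gives

$$\lambda(x)\le\frac hK+\sum_t\big(\|r_t\|+\|e_t\|\big)\le\frac{3h}K+\frac14Q(x).$$

Since $\frac12Q(x)\le\lambda(x)+1/K$, we obtain $Q(x)\le16h/K=1/(200h)$. (Q.E.D.)

For the other case we must control how many variables can be near their bounds. Given a feasible $x$, let

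$$S_{t\ell}=\{v\in V:\ |y_t(\ell,v)|\ge1/(2K)\}.$$

Call a line $\ell\in L_t$ *crowded at time $t$* if $|S_{t\ell}|\ge q$. Let $\theta_t$ be the fraction of the lines in $L_t$ that are crowded at time $t$. The next proof uses the Gram matrix argument behind the Johnson bound of coding theory.

**Proposition (4.2).** *Every feasible $x$ satisfies $\sum_t\theta_t\le24K^2Q(x)/q$.*

**Proof.** For $\ell\in L_t$ put

$$E_{t\ell}=\frac1q\sum_{\tau,\sigma}\Big(u_t(\ell(\tau),\sigma)^2+w_t(\ell(\tau),\sigma)^2\Big)+\sum_vr_t(\ell,v)^2 .$$

The lines of $L_t$ partition $\mathbb F^d$ and $K\ge1$, so

$$q^{1-d}\sum_{t,\ell}E_{t\ell}\le Q(x).\tag{5}$$

Give the real functions on $\mathbb F\times\Sigma$ the usual inner product divided by $q$. The indicators of the graphs of views are then unit vectors, and two distinct ones have inner product $0$ or $1/q$. For a set $U$ of $q$ views, the Gram matrix has row sums at most $2$, so its largest eigenvalue is at most $2$. Consequently

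$$\sum_{v\in U}u_t[\ell,v]^2\le\frac2q\sum_{\tau,\sigma}u_t(\ell(\tau),\sigma)^2 .$$

The same estimate holds for $w_t$ and the views $\pi_{t\ell}v$, $v\in U$. These views are distinct because $\pi_{t\ell}$ is a permutation.

If $\ell$ is crowded, choose $U\subseteq S_{t\ell}$. Equation (2) gives

$$\frac q{4K^2}\le\sum_{v\in U}y_t(\ell,v)^2\le3\sum_{v\in U}\Big(u_t[\ell,v]^2+w_t[\ell,\pi_{t\ell}v]^2+r_t(\ell,v)^2\Big)\le6E_{t\ell}.$$

Thus every crowded line has $E_{t\ell}\ge q/(24K^2)$, and (5) gives the assertion. (Q.E.D.)

**Proposition (4.3).** *Suppose the routine does not accept. Let $x$ be feasible with $Q(x)\le1/(50h)$. Then there is a feasible $\hat x$ that agrees with $x$ in all coordinates $y_t(\ell,v)$ with $v\in S_{t\ell}$, and satisfies $F(\hat x)\le F(x)-1/(24h)$.*

**Proof.** We construct a direction $\dot x$. Obtain $\dot u_t$ from $\psi_{t-1}$, and $\dot w_t$ from $\psi_t$, by setting to zero all coordinates $(\xi,\sigma)$ for which $\xi$ lies on a line crowded at time $t$. Put

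$$D_t(\ell,v)=\dot u_t[\ell,v]-\dot w_t[\ell,\pi_{t\ell}v].$$

On a crowded line both terms are zero. On any other line, both terms equal $1$ if $v=Z_{t-1}\circ\ell$. If $v\ne Z_{t-1}\circ\ell$, then also $\pi_{t\ell}v\ne Z_t\circ\ell$, and both terms lie in $\{0,1/q\}$. In all cases

$$|D_t(\ell,v)|\le1/q.\tag{6}$$

Set

$$\big(\dot y_t(\ell,v),\ \dot r_t(\ell,v)\big)=\begin{cases}(0,\ D_t(\ell,v))&\text{if } v\in S_{t\ell},\\ (D_t(\ell,v),\ 0)&\text{otherwise},\end{cases}$$

and define $\dot e_t$ by (3). Then $A\dot x=0$.

We next estimate $Q(\dot x)$. On a crowded line $\dot r_t$ vanishes. On any other line it has fewer than $q$ nonzero entries, each of size at most $1/q$. Hence $\|\dot r_t\|^2\le1/q$.

For $t<h$, the vectors $\dot w_t$ and $\dot u_{t+1}$ are both truncations of $\psi_t$. They differ only over points of lines crowded at time $t$ or $t+1$, so $\|\dot e_t\|^2\le\theta_t+\theta_{t+1}$. Moreover, $\dot e_h=0$ by (1).

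Since $Q(x)\le1$, Proposition (4.2) gives $\sum_t\theta_t\le24K^2/q$. With $q\ge50K^3$ it follows that

$$Q(\dot x)\le2h+K\,\frac{h+48K^2}q\le3h,\qquad \lambda(\dot x)=1-\theta_1\ge\frac34 .$$

Let $\hat x=x+\mu\dot x$ with $\mu=1/(6h)$. The coordinates $y_t(\ell,v)$ with $v\in S_{t\ell}$ do not change. By (6), every other $y$ coordinate of $\hat x$ has size at most $1/(2K)+1/q\le1/K$. Thus $\hat x$ is feasible.

Finally, $\sqrt{Q(x)Q(\dot x)}\le\sqrt{3/50}<1/4$, so

$$F(\hat x)-F(x)\le\mu\Big(\sqrt{Q(x)Q(\dot x)}-\lambda(\dot x)\Big)+\frac{\mu^2}2Q(\dot x)\le-\frac\mu2+\frac{3h\mu^2}2=-\frac1{24h}.$$

(Q.E.D.)

**Proof of Theorem (2.3).** The size and space bounds were established in Section 3.2. Let $x$ be a $(1/n)$-outcome from the origin, and note that

$$1/n\le1/(2K)<1/(24h).$$

If the routine accepts, condition (i) and Proposition (4.1) give $Q(x)\le1/(200h)$.

Suppose it does not accept. Every coordinate within $1/n$ of a breakpoint is some $y_t(\ell,v)$ with $v\in S_{t\ell}$. If $Q(x)\le1/(50h)$, the point $\hat x$ of Proposition (4.3) would therefore contradict condition (ii). (Q.E.D.)

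## 5. Computational Consequences

### 5.1 Model of Computation

By *parallel time* and *number of processors* we mean the depth and size of uniform Boolean circuits of bounded fan-in. We use the following standard facts.

- Polylogarithmic parallel time can be simulated in polylogarithmic space. Space $S$, at least logarithmic in the input length, can be simulated in parallel time $O(S^2)$ with $2^{O(S)}$ processors [2].
- Evaluating a circuit of NAND gates is complete for P under logarithmic-space reductions [11], [7].
- Sums, products and comparisons of rationals, sorting, and the solution of rational linear systems take polylogarithmic parallel time with polynomially many processors [3], [7].

Consider an implementation of Step 1 that proceeds in $\rho$ rounds on numbers of polynomial length. In each round it may solve polynomially many linear systems, make polynomially many line searches, and choose its next working sets by any computation of polylogarithmic depth and polynomial size. Its parallel time is at most $\rho$ times a polylogarithmic factor. The bounds below therefore apply to the number of rounds.

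### 5.2 Lower Bounds

**Corollary (5.2.1).** *The following statements about deterministic computation are equivalent.*

*(a) For rational instances of (PQP) having an optimal solution, a $0$-outcome from a given rational feasible point can be found in polylogarithmic space.*

*(b) For simple instances, a $(1/n)$-outcome from the origin can be found in polylogarithmic space.*

*(c) Every problem in P can be solved in polylogarithmic space.*

*In particular, if the task in (b) can be performed in polylogarithmic parallel time, then PSPACE = EXP.*

**Proof.** Simple instances have optimal solutions, so (a) implies (b).

Assume (b). Given a NAND circuit and its input, use one word of one bit for each input and each gate. Initialize the gate words to zero, and give the output gate the address $0$. One instruction per gate evaluates the circuit.

This routine has $d=O(\log s)$, so Theorem (2.3) produces an instance with $\log n=O(\log^2s)$. Find an outcome and test whether $Q(x)\le1/(200h)$. Each stage uses space polylogarithmic in $s$. So does their composition, if intermediate bits are recomputed when needed. This proves (c).

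Assume (c). By [15, Proposition (3.2.1)], a $0$-outcome from $\bar x$ is obtained by minimizing $F$ subject to $Ax=b$ over the box bounded by the breakpoints nearest to $\bar x$. This convex quadratic program is solvable in polynomial time [10]. Determining a given bit of the solver's output is a problem in P, so (a) follows.

For the last assertion, polylogarithmic parallel time implies (b), and hence (c). Padding inputs to exponential length then gives EXP $\subseteq$ PSPACE. (Q.E.D.)

The size of our instances depends only mildly on the memory of the routine. Long computations with little memory therefore give much larger bounds.

**Corollary (5.2.2).** *Suppose $(1/n)$-outcomes from the origin can be found for simple instances in parallel time $n^{o(1/\log\log n)}$ with $n^{O(1)}$ processors. Fix a constant $a$. Let $N$ be a power of two, and let $\Phi:\{0,1\}^B\to\{0,1\}^B$ be given by a NAND circuit, where $B$ and the circuit size are at most $(\log N)^a$. Then the $N$th iterate of $\Phi$ can be evaluated in parallel time $N^{o(1)}$ with $N^{O(\log\log N)}$ processors.*

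**Proof.** We use Bennett's reversible simulation [1]. Let $X$ and $Y$ be disjoint blocks of $B$ words of one bit each. The routine $U_0(X,Y)$ evaluates the circuit on $X$ in work words that are initially zero, and adds the result to $Y$. It then clears the work words by repeating the evaluation in reverse order.

Define $U_{i+1}(X,Y)$ to be the sequence

$$U_i(X,X'),\qquad U_i(X',Y),\qquad U_i(X,X'),$$

where $X'$ is a block of zeros reserved for level $i+1$. By induction, $U_i(X,Y)$ adds the $2^i$th iterate of $\Phi$ at $X$ to $Y$ and changes nothing else.

For $i=\log_2N$ this routine has $N\le s\le N^{O(1)}$ instructions and $(\log N)^{O(1)}$ words, and it can be written in space $O(\log N)$. Thus $d=O(\log\log N)$. Apply Theorem (2.3) once for each bit of $Y$, giving that bit the address $0$. The instances satisfy

$$N\le n\le N^{O(\log\log N)},\qquad\text{so that}\qquad \frac{\log n}{\log\log n}=O(\log N).$$

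Constructing them and testing $Q$ take polylogarithmic parallel time with $n^{O(1)}$ processors. Finding the outcomes takes parallel time $n^{o(1/\log\log n)}=N^{o(1)}$. (Q.E.D.)

In particular, $\Phi$ may be squaring modulo a number of $\log^4N$ bits with unknown factorization. The time-lock puzzles of Rivest, Shamir and Wagner [14] rest on the belief that repeated squaring admits no substantial parallel speedup without factoring. No known classical method factors general numbers of this length with $N^{O(\log\log N)}$ operations.

### 5.3 Conclusions

Unless PSPACE = EXP, the succession of Newton steps in [15] cannot be replaced by polylogarithmically many deterministic rounds of linear algebra. The obstacle is present with one piece per variable and with bound constraints alone. It therefore concerns every active set method that descends to a minimizer on a face.

Some unproved hypothesis is unavoidable here, since Step 1 is solvable in polynomial time and P has not been separated from polylogarithmic parallel time. Our bounds concern the number of successive rounds, not the total arithmetic. The proof uses curvature in Proposition (4.2), so it does not cover piecewise linear programs. We leave open whether Step 1 is P-hard under reductions of polynomial size.
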